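# Matching the Best Post-Processing of Randomized Response in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Response (RR) and its relatives let a server estimate a distribution over $K$ categories from $N$ locally private reports. The debiased histogram need not be a distribution, and many corrections are in use. Nearly all of them preserve the order of the observed counts. We give one estimator, computable in $O(K\log K)$ operations, whose squared error matches, up to an explicit remainder, that of the best order-preserving correction chosen after seeing both the sample and the true distribution. The guarantee holds at every sample size and privacy level, for RR, unary encoding, local hashing and subset selection. For RR the benchmark is at least as accurate as every estimator that treats the categories symmetrically, and our worst-case excess error is optimal up to a constant once the noise is polylogarithmically small. Normalization, projection and the Maximum Likelihood Estimate (MLE) are all polynomially suboptimal. We also show that the MLE can be the worst of these three, although never by more than a factor of two.

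## 1 Introduction

Under local differential privacy (LDP), users randomize their own data and the collector sees only the results. The basic task is to recover the distribution of a categorical value. The oldest protocol for it is RR [War65, KBR16].

A linear rule, `Inv`, removes the bias of the reported histogram but may return negative entries. One can then clip and renormalize (`InvN`), project on the simplex (`InvP`), or maximize the likelihood. Pinzón et al. [PEM+26] compute the MLE in $O(K\log K)$ operations and compare the three. In their experiments, `InvP` wins on concentrated distributions, `InvN` wins on flat ones, and the MLE is never the worst. They therefore recommend it as a default. Wang et al. [WLL+20] compare ten corrections and also find no overall winner.

These studies leave the collector with a choice that depends on the unknown distribution. We show that, for mean squared error (MSE), the choice can be learned from the reports. The starting point is a property proved for the MLE in [PEM+26] and noted for all the methods in [WLL+20]: a larger count never receives a smaller estimate. We compete with every rule that has this property, on the sample actually observed.

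| Method | Complexity | Worst-case excess MSE |
|---|---|---|
| `InvN` | $O(K)$ | $\Omega((K/N)^{1/2}/\log K)$ |
| `InvP` | $O(K\log K)$ | $\Omega((K/N)^{1/2}/\log K)$ |
| MLE | $O(K\log K)$ | $\Omega((K/N)^{1/2}/\log K)$ |
| Proposed `Mono` | $O(K\log K)$ | $O((K/N)^{3/4})$ |
| Any estimator | unrestricted | $\Omega((K/N)^{3/4})$ |

*Table 1. Excess over the best symmetric estimator for the true distribution, for RR with fixed $\epsilon$ and $N=\lceil K^\gamma\rceil$, $1<\gamma\le3$.*

Our contributions are the following.

1. We propose the estimator `Mono` and bound its excess error over the best order-preserving correction in hindsight, for every distribution (Theorem 1). On Zipf data it is asymptotically optimal, including the leading constant (Corollary 1).
2. We determine the order of the smallest possible worst-case excess error for RR, with no logarithmic gap. `Mono` attains it (Theorem 2).
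3. We prove that `InvN`, `InvP` and the MLE lose a polynomial factor (Theorem 3), and we settle whether the MLE is never the worst of them (Theorem 4).

## 2 Preliminaries

This section fixes the model, recalls the existing estimators and defines two benchmarks.

### 2.1 Problem formulation

Let $K\ge2$ and let $\Delta$ be the simplex of distributions on $\{1,\dots,K\}$. Users $u=1,\dots,N$ hold independent values $x_u$ drawn from an unknown $\theta\in\Delta$. The error of an estimator is $\mathrm{MSE}_\theta(\hat\theta)=E\|\hat\theta-\theta\|^2$. Logarithms are natural.

### 2.2 RR and related protocols

Following [WBLJ17], we identify each report with the set $Y_u\subseteq\{1,\dots,K\}$ of values that it supports. Users randomize independently with the same mechanism. We call the protocol *standard* if, for some $0<q<p\le1$ with $q\le1/2$, the following hold given $x_u$:

- $Y_u$ contains $x_u$ with probability $p$, and any other given value with probability $q$;
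- the events $\{i\in Y_u\}$ have pairwise nonpositive covariances.

In $\epsilon$-LDP RR, the report is a singleton, $q=1/(e^\epsilon+K-1)$ and $p=e^\epsilon q$. The events are disjoint, so RR is standard. In symmetric and optimized unary encoding, and in local hashing with 3-wise independent hash functions, they are pairwise independent. For subset selection [YB18] with subsets of size $d\le K/2$, the covariance condition is the inequality $e_{d-2}e_d\le e_{d-1}^2$ for elementary symmetric polynomials.

Write

$$X_i=|\{u:i\in Y_u\}|,\qquad a=N(p-q),\qquad b=Nq,\qquad \lambda_i=b+a\theta_i .$$

Then $X_i\sim\mathrm{Bin}(N,\lambda_i/N)$, and `Inv` returns $(X_i-b)/a$. The counts are dependent. We measure the noise on a rare category by

$$\sigma=\sqrt{1+b}\,/a .$$

For fixed $\epsilon$, RR has $\sigma\asymp\sqrt{K/N}$ when $N\ge K$, and unary encoding and local hashing have $\sigma\asymp N^{-1/2}$.

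### 2.3 Estimators based on thresholds

For RR, put $S(\tau)=\sum_i(X_i-\tau)_+$ and $\theta^\tau_i=(X_i-\tau)_+/S(\tau)$. Then `InvN`, the MLE [KBR16, PEM+26] and `InvP` equal $\theta^\tau$ at the respective thresholds

$$\tau_N=b,\qquad S(\tau_M)=a\tau_M/b,\qquad S(\tau_P)=a. \tag{1}$$

Since $S$ is nonincreasing and $S(b)\ge N-Kb=a$, we have $b=\tau_N\le\tau_M\le\tau_P$.

### 2.4 Two benchmarks

The error of the best order-preserving correction in hindsight is the random variable

$$\mathrm{OPT}=\min_{g\text{ nondecreasing}}\ \sum_i\big(g(X_i)-\theta_i\big)^2 .$$

The minimizer may depend on both $X$ and $\theta$. On every sample, OPT is at most the error of `Inv`, of each $\theta^\tau$, and of hard thresholding at any level. For RR it is also at most the error of the Iterative Bayesian Update [AA01] from the uniform start, stopped at any time.

An estimator based on the counts is *symmetric* if permuting the counts permutes its output in the same way. Let $\mathrm{SYM}(\theta)$ be the smallest MSE at $\theta$ of a symmetric estimator, which may be designed for this $\theta$. For RR the counts are sufficient, so using only the counts loses nothing.

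**Proposition 1.** *For RR, $E\,\mathrm{OPT}\le\mathrm{SYM}(\theta)$.*

*Proof.* Let $\Theta$ be a uniformly random permutation of $\theta$. As in [GR09], the MSE of a symmetric estimator equals its Bayes risk for $\Theta$, so it is at least the risk of $E[\Theta\mid X]$. The likelihood is proportional to $\prod_i(b+a\Theta_i)^{X_i}$. If $X_i\le X_j$, then of two arrangements that differ by swapping $i$ and $j$, the one with $\Theta_i\le\Theta_j$ is at least as likely. Thus $E[\Theta\mid X]$ preserves order, and its error is at least OPT. Finally, $E\,\mathrm{OPT}$ is unchanged by permuting $\theta$. ∎

## 3 Estimators Based on Empirical Bayes

Robbins [Rob56] and Good [Goo53] observed that a Bayes rule can be estimated from the number of categories having each count. Smoothed and monotone versions appear in [vH77, BGR13, JPTW23], and we build on these ideas. In LDP, Jia and Gong [JG19] fit a parametric prior, so their method relies on a correct model. Kim, Park and Jung [KPJ26] apply empirical Bayes to additive-noise mechanisms.

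The closest guarantees concern independent Gaussian or Poisson observations. For squared error, [JZ09, SW22, BHMS26] compete with the best fixed coordinatewise rule, and Liang and Han [LH25] transfer such bounds to the best symmetric rule. Under polynomial moment constraints these rates are tight up to logarithms, and the Gaussian ones suggest the exponent $3/4$ in Table 1.

For non-private distributions under Kullback–Leibler loss, Han et al. [HNSW25] obtain the optimal excess risk in the framework of Orlitsky and Suresh [OS15], again up to logarithms. They assume a Poisson sample size and leave a fixed sample size open. Monotone Gaussian rules are studied in [BZ22], and benchmarks based on the realized loss of shrinkage families in [XKB12].

Our analysis differs in three respects. The benchmark ranges over all monotone rules and sees the realized errors. The counts have their actual joint law at a fixed $N$. The worst-case rate has no logarithmic loss. The order constraint matters: without it, the hindsight error would vanish whenever the counts are distinct.

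## 4 Formula for the Estimator

Let $F(x)=\sum_i\Pr(X_i=x)$. If a uniformly chosen category has count $x$, the posterior mean of its $\lambda_i$ is close to the binomial Robbins ratio

$$\mathcal R_F(x)=N\,\frac{(x+1)F(x+1)}{(x+1)F(x+1)+(N-x)F(x)} . \tag{2}$$

We estimate $F$ by smoothing $\Phi(x)=|\{i:X_i=x\}|$. For $w\ge1$, call $W_w=\{(w-1)^2,\dots,w^2-1\}$ the $w$-th *level*. A level is about as wide as the noise in the counts that it contains.

**Algorithm 1** (`Mono`). Input: $X,N,p,q$. Perform steps 1–5 for every level $W_w$ that contains a count.

1. Set $\hat m=\sum_i e^{-|\sqrt{X_i}-w|}$ and $\ell=\lceil\log(3+\hat m)\rceil$.
2. Split $W_w$ into $\min(4\ell,2w-1)$ intervals, called *bins*, whose lengths differ by at most one.
3. For each bin $I$ that contains a count, let $\hat F$ be the least-squares fit to $\Phi$ on $I^+=I\cup\{1+\max I\}$ by a polynomial of degree at most $\ell$.
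4. On $I$, let $\hat f$ be $\mathcal R_{\hat F}$ clipped to $T=[(w-\ell)_+^2,(w+\ell)^2]$. If the denominator in (2) vanishes, put $\hat f(x)=x$.
5. For $X_i\in I$, set $\hat\lambda_i=\max\{\hat f(X_j):X_j\in I,\ X_j\le X_i\}$.

Return the Euclidean projection $\hat\theta^{\mathtt{Mono}}$ of $((\hat\lambda_i-b)/a)_i$ on $\Delta$.

Let $n_w=|\{i:w-1\le\sqrt{\lambda_i}<w\}|$, and call level $w$ *occupied* if $n_w>0$.

**Theorem 1.** *There are absolute constants $C,c$ such that, for every standard protocol, all $N,K,\theta$ and all $\eta\in(0,1]$,*

$$E\Big(\|\hat\theta^{\mathtt{Mono}}-\theta\|^2-\mathrm{OPT}\Big)_+\le\eta\,E\,\mathrm{OPT}+\frac{C}{\sqrt\eta}\,\Lambda(\theta),$$

*where*

$$\Lambda(\theta)=\sum_{w:\,n_w>0}\frac{w^2}{a^2}\log^c(3n_w).$$

The quantity $w^2/a^2$ bounds the variance of `Inv` on one category of level $w$. The remainder charges it only polylogarithmically many times per occupied level. The positive part means that bad samples are not offset by good ones. The algorithm does not use $\eta$.

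*Proof sketch.* The full proof is in Section A of the Supplementary Material. A variance inequality (Lemma 1) replaces independence, and the argument needs only second moments of sums over categories. Within one bin, the posterior mean $f$ is monotone, and its squared oscillation is at most a constant times the posterior variance. Consequently no monotone rule improves much on $f$, even in hindsight (Lemma 2). A polynomial of logarithmic degree learns $f$ at a polylogarithmic cost (Lemmas 3 and 4). We then add up the levels.

## 5 Theoretical Comparison

This section compares `Mono` with the benchmarks and with the estimators in (1). The proofs are in Sections B and C.

### 5.1 Validity and complexity

`Mono` is symmetric and always returns a distribution. After sorting the counts, two sweeps give all the values $\hat m$. The three-term recurrence for discrete Chebyshev polynomials computes and evaluates each fit in $O(\ell)$ operations per count in $I^+$. As $\ell=O(\log K)$, the total is $O(K\log K)$ real-arithmetic operations.

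### 5.2 Worst-case excess error

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $1/\sigma\ge C\log^C(3K)$, and put*

$$\rho=\min\{K\sigma^2,\ \sigma^{3/2}\}+1/a .$$

*(a) For every standard protocol and every $\theta$, $\ E(\|\hat\theta^{\mathtt{Mono}}-\theta\|^2-\mathrm{OPT})_+\le C\rho$.*

*(b) For RR, every estimator $\hat\theta$ satisfies $\mathrm{MSE}_\theta(\hat\theta)-\mathrm{SYM}(\theta)\ge\rho/C$ for some $\theta$.*

By Proposition 1, the minimax excess MSE for RR has order $\rho$ against either benchmark, uniformly in $\epsilon$. For fixed $\epsilon$ this is $\min\{K^2/N,(K/N)^{3/4}\}$. For unary encoding and local hashing at fixed $\epsilon$, part (a) gives $O(N^{-3/4})$.

### 5.3 Zipf and sparse distributions

**Corollary 1.** *Consider RR with $\theta_i\propto i^{-s}$, and fix $\epsilon,s,\delta>0$. Let $K\to\infty$, with $N$ such that the number of categories having $\theta_i\ge\sigma$ lies between $K^\delta$ and $K/3$. Then*

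$$\mathrm{MSE}_\theta(\hat\theta^{\mathtt{Mono}})\sim\mathrm{SYM}(\theta)\sim E\,\mathrm{OPT}.$$

**Theorem 3.** *Consider RR with fixed $\epsilon$ and $N=\lceil K^\gamma\rceil$, where $1<\gamma\le3$. For all large $K$ there is a $\theta$ at which `InvN`, `InvP` and the MLE each have MSE at least $\sigma/(50\log K)$, while `Mono` has MSE $O(\sigma^2\log^cK)$.*

The gain is a factor $\sqrt{N/K}$, up to logarithms. Since `Mono` is symmetric, this also proves the first three rows of Table 1.

### 5.4 Is the MLE ever the worst?

Pinzón et al. prove that the MLE lies on the segment between `InvN` and `InvP` in a case where exactly one coordinate is clipped. In general it lies in the ball that has this segment as a diameter.

**Theorem 4.** *Consider RR, and let $u,v,y$ be the outputs of `InvN`, the MLE and `InvP`.*

*(a) On every sample, $\langle u-v,\,y-v\rangle\le0$. Hence, for every $\theta$,*

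$$\|v-\theta\|^2\le\|u-\theta\|^2+\|y-\theta\|^2 .$$

*(b) There are $K,N,\epsilon,\theta$ for which the MLE has strictly larger MSE than both `InvN` and `InvP`.*

## 6 Conclusion

At the asymptotic cost of sorting the counts, one estimator competes with every order-preserving correction, even one tuned on the truth. For RR its worst-case excess error has the best possible order, which the three usual estimators miss by a polynomial factor.

We have not optimized the constants or the powers of the logarithms, and we report no experiments. The target throughout is the population distribution. For protocols other than RR, the full reports can carry information beyond the counts, and our benchmark does not use it.

# Supplementary Material

In Sections A and B, the symbols $C$, $\lesssim$ and $\asymp$ involve absolute constants only. We write $\nabla G(x)=G(x+1)-G(x)$. The Chernoff bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give

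$$\Pr\big(|\sqrt{X_i}-\sqrt{\lambda_i}|\ge t\big)\le2e^{-t^2}. \tag{3}$$

## A Proof of the oracle inequality

We start with the only fact about the joint law of the counts that Theorem 1 needs.

**Lemma 1** (Variance). *For arbitrary functions $h_i$, $\ \mathrm{Var}\sum_ih_i(X_i)\le2\sum_i\mathrm{Var}\,h_i(X_i)$.*

*Proof.* Discard constant counts. Let $\zeta_{ui}$ be the standardized indicator of $i\in Y_u$, and let $\Gamma$ be the covariance matrix of $(\zeta_{ui})_i$. The conditional means $q+(p-q)1\{x_u=i\}$ have nonpositive covariances. By the law of total covariance, $\Gamma_{ij}\le0$ for $i\ne j$.

For every vector $z$, therefore, $z^\top\Gamma z+|z|^\top\Gamma|z|\le2\|z\|^2$. So $2I-\Gamma$ is positive semidefinite. By the Schur product theorem, so is

$$(2I-\Gamma)\circ\Gamma^{\circ(k-1)}=2I-\Gamma^{\circ k}\qquad(k\ge1),$$

where $\circ$ is the entrywise product.

Expand $h_i(X_i)=\sum_Uz_{U,i}\prod_{u\in U}\zeta_{ui}$ over sets $U$ of users. Since users are independent,

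$$\mathrm{Var}\sum_ih_i(X_i)=\sum_{U\ne\emptyset}z_U^\top\Gamma^{\circ|U|}z_U\le2\sum_{U\ne\emptyset}\|z_U\|^2=2\sum_i\mathrm{Var}\,h_i(X_i).\qquad∎$$

The next lemma bounds an offset complexity in the sense of [LRS15]. We later combine it with a piecewise constant approximation, as is customary in isotonic regression [Zha02].

**Lemma 2** (Fitting noise). *Let $A$ be a set of categories and $J$ a finite integer interval. Suppose that $|\xi_i(x)|\le B$ and $\sum_{i\in A}\xi_i(x)\Pr(X_i=x)=0$ for all $x\in J$. Let inner products and norms be sums over $\{i\in A:X_i\in J\}$, with functions evaluated at $X_i$, and let $n$ be the expected size of this set. Then*

$$E\sup_{g\text{ nondecreasing}}\Big(2|\langle\xi,g\rangle|-\tfrac12\|g\|^2\Big)\lesssim B^2\log^4(3+n).$$

*Proof.* Rescale so that $B=1$. A *segment* is an initial or final subinterval of $J$, possibly empty. For weights $\omega_i(x)\in[0,1]$, put $U(J')=\sum_{i\in A}\omega_i(X_i)1\{X_i\in J'\}$. We claim that

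$$E\max_{\text{segments }J'}\frac{(U(J')-EU(J'))^2}{1+EU(J')}\lesssim\log^3(3+n). \tag{4}$$

By symmetry, consider initial segments. Represent the points $x\in J$ by consecutive real intervals of lengths $EU(\{x\})$, starting at $0$. Spread the mass $U(\{x\})$ uniformly on the corresponding interval, and continue with Lebesgue measure after the last one. Let $D(t)$ be the mass of $[0,t]$ minus $t$. Lemma 1 gives $E(D(t)-D(t'))^2\le2|t-t'|$. Since $D(t)+t$ is nondecreasing,

$$|D(t)|\le1+|D(\lfloor t\rfloor)|+|D(\lceil t\rceil)|.$$

It therefore suffices to treat integers $1\le j\le n+1$, for which we use the Rademacher–Menshov argument. The value $D(j)$ is a sum of $O(\log(3+n))$ increments $D_{k,r}$ over dyadic intervals $[(r-1)2^k,r2^k]\subseteq[0,j]$. Hence

$$\max_j\frac{D(j)^2}{j}\lesssim\log(3+n)\sum_{r2^k\le n+1}\frac{D_{k,r}^2}{r2^k}.$$

Each summand has expectation at most $2/r$, which proves (4).

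For a segment, let $M$ be the number of counts from $A$ in it, and let $\Sigma$ be the sum of their $\xi_i$. Apply (4) with $\omega=1$ and with $\omega=(1+\xi)/2$. We obtain a variable $Q$ with $EQ\lesssim\log^3(3+n)$ such that, on all segments,

$$|\Sigma|+|M-EM|\le\sqrt{Q(1+EM)} .$$

Let $G(t)$ be the maximum of $|\Sigma|-tM/2$ over segments. Then $G(t)\le Q/(2t)+t/2$ for $0<t\le2$, and $G(t)=0$ for $t\ge2$. Also $EG(t)\le n$ for every $t>0$.

For nondecreasing $g$, the sets $\{g>t\}$ and $\{g<-t\}$ are segments. Integrating over these level sets gives

$$2|\langle\xi,g\rangle|-\tfrac12\|g\|^2\le4\int_0^2G(t)\,dt .$$

Split the integral at $1/(3+n)$ and take expectations. ∎

**Lemma 3** (Polynomials on a grid). *Let $h,\ell\ge1$. If $P$ has degree at most $\ell$ and $\|P\|_2^2=\sum_{x=0}^hP(x)^2$, then, over integers $x$,*

$$\max_{0\le x\le h}|P(x)|\lesssim\ell h^{-1/2}\|P\|_2,\qquad\max_{0\le x<h}|\nabla P(x)|\lesssim\ell^3h^{-3/2}\|P\|_2 .$$

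*Proof.* If $h\le4\ell^2$, use $|P(x)|\le\|P\|_2$. Otherwise let $M$ be the maximum of $|P|$ on the real interval $[0,h]$. Markov's polynomial inequality gives $|P'|\le2\ell^2M/h$ there. So $|P|\ge M/2$ on at least $h/(8\ell^2)$ grid points, and $M\lesssim\ell h^{-1/2}\|P\|_2$. Both bounds follow. ∎

We now analyze a single level. Define

$$L_w=\sum_{i:X_i\in W_w}(\hat\lambda_i-\lambda_i)^2,\qquad H_w=\min_{g\text{ nondecreasing}}\sum_{i:X_i\in W_w}(g(X_i)-\lambda_i)^2,$$

and $m_w=\sum_ie^{-|\sqrt{\lambda_i}-w|}$.

**Lemma 4** (One level). *There are absolute constants $C_0,c_0$ such that the following holds for $N\ge C_0\log^2(3K)$. Put $\psi(m)=\min(1,m)\log^{c_0}(3+m)$. For every $w$ and every $\eta\in(0,1]$,*

$$EH_w\lesssim w^2m_w,\qquad E(L_w-H_w)_+\le\eta\,EH_w+C\eta^{-1/2}w^2\psi(m_w).$$

*Proof.* Write $m=m_w$, $d_i=|\sqrt{\lambda_i}-w|$ and $\bar m=E\hat m$. By (3) and Lemma 1,

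$$\Pr(w-1\le\sqrt{X_i}\le w)\lesssim e^{-3d_i},\qquad\bar m\asymp m,\qquad\mathrm{Var}\,\hat m\le2\bar m. \tag{5}$$

If $X_i\in W_w$, then $|X_i-\lambda_i|\le2w(1+d_i)^2$. Taking $g(x)=x$ proves the bound on $EH_w$.

The interval $T$ contains $W_w$ and has length at most $B=4\ell^2w$. Hence

$$(\hat\lambda_i-\lambda_i)^2\lesssim w^2(\ell^4+d_i^4)\qquad\text{whenever }X_i\in W_w. \tag{6}$$

At most $e\hat m$ counts lie in $W_w$.

**Step 1: fixing the degree.** If $m\le4$, then (5) and (6) give $EL_w\lesssim w^2(m+E\hat m+E\hat m^2)\lesssim w^2m$, and we are done. Assume $m>4$ and put $\ell_0=\log(3+m)$.

Consider the event $|\hat m-\bar m|>\bar m/2$. In the sum of (6) over $i$, the terms $w^2d_i^4$ with $d_i>\ell_0$ have total expectation $O(w^2e^{-\ell_0}m)=O(w^2)$. On this event, the other terms add up to at most

$$Cw^2\ell_0^4\,\hat m\,(1+\hat m/\bar m)\lesssim w^2\ell_0^4\,(\hat m-\bar m)^2/\bar m .$$

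So the event contributes $O(w^2\ell_0^4)$ to $EL_w$.

Outside this event, $\ell$ takes at most three values, each with $e^\ell\asymp m$ and $2\le\ell\le1+\log(3+K)$. After replacing $\eta$ by $\eta/3$, it suffices to analyze the algorithm with one such *deterministic* $\ell$, without conditioning. From now on, $x\preceq y$ means $x\le C\ell^Cy$.

We have

$$(w+\ell)^2\le3N/4 . \tag{7}$$

Otherwise $w\ge0.85\sqrt N$ when $C_0$ is large. Since $\lambda_i/N\le(1+\theta_i)/2$, at most three categories have $\sqrt{\lambda_i}>0.8\sqrt N$. This would give $m\le3+Ke^{-0.05\sqrt N}\le4$, a contradiction.

Let $A=\{i:d_i\le\ell\}=\{i:\lambda_i\in T\}$. Then $|A|\le e^\ell m\lesssim e^{2\ell}$ and $\sum_{i\notin A}d_i^4e^{-3d_i}\lesssim1$. By (5) and (6), the categories outside $A$ contribute $O(w^2)$ to $EL_w$. By Lemma 1, the number of their counts in $W_w\cup\{w^2\}$ has bounded second moment. We may assume that $A$ is nonempty.

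**Step 2: the posterior in one bin.** Fix a bin $I$ with $h$ points. By construction,

$$w/(8\ell)\le h\le\max(1,w/\ell).$$

Let $P_i(x)=\Pr(X_i=x)$. In the rest of this proof, $F=\sum_{i\in A}P_i$ and $n=\sum_{x\in I}F(x)$. Let $f(x)$ and $V(x)$ be the mean and variance of $\lambda_i$ under the weights $P_i(x)/F(x)$, $i\in A$. Put

$$r=\sum_{x\in I}F(x)V(x)\le\sum_i(\lambda_i-b)^2\le N^2 .$$

The ratio

$$\frac{P_i(x+1)}{P_i(x)}=\frac{\lambda_i}{x+1}\cdot\frac{N-x}{N-\lambda_i} \tag{8}$$

increases with $\lambda_i$, so $f$ is nondecreasing. For $i\in A$ and $x\in I$, it is $O(\ell^2)$ by (7). Thus $\sum_{I^+}F\preceq n$.

If $h\ge2$, then $w\ge2\ell$, and (7) shows that the logarithm of (8) is $O(\ell/w)$ in absolute value. In all cases, therefore, $P_i(x)\asymp P_i(y)$ for $x,y\in I$ and $i\in A$. Comparing the two posteriors gives

$$V(x)+(f(x)-f(y))^2\lesssim V(y).$$

With $v=\min_IV$, it follows that on $I$,

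$$F\asymp n/h,\qquad V\lesssim v,\qquad(\max f-\min f)^2\lesssim v,\qquad nv\le r. \tag{9}$$

**Step 3: the polynomial fit.** Define

$$\|G\|_*=h\max_{I^+}|G|+h^2\max_I|\nabla G|,\qquad Z=\|\hat F-F\|_* .$$

We show that

$$EZ^2\preceq1+n . \tag{10}$$

Let $\Pi$ be the orthogonal projection on polynomials of degree at most $\ell$ on $I^+$, so that $\hat F=\Pi\Phi$. By Lemma 3, these polynomials satisfy $\|P\|_*\preceq\sqrt h\,\|P\|_2$, and the members of an orthonormal basis satisfy $|P|\preceq h^{-1/2}$.

Each basis coefficient of $\Phi-F$ is a centered sum over $A$ plus a contribution from outside $A$. By Lemma 1 and Step 1, its second moment is $\preceq(1+n)/h$. Hence $E\|\Pi(\Phi-F)\|_*^2\preceq1+n$.

It remains to show that $\|\Pi F-F\|_*\preceq1$. If $h\le\ell$, then $\Pi F=F$. Otherwise $w\ge2\ell$, and (7) gives $\mathrm{Var}\,X_i\ge w^2/16$ for $i\in A$. With $y=2|\sin(t/2)|$, the characteristic function of $X_i$ then has modulus at most $e^{-w^2y^2/32}$. For $k=\ell+1$, Fourier inversion yields

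$$|\nabla^kP_i|\le\frac1{2\pi}\int_{-\pi}^{\pi}y^ke^{-w^2y^2/32}\,dt\lesssim\frac1w\Big(\frac{4\sqrt k}{w}\Big)^k .$$

Let $G$ be $F$ minus its interpolating polynomial at the first $k$ points of $I^+$. The differences of $G$ of orders $0,\dots,\ell$ vanish at the first point. Repeated summation gives

$$\|G\|_*\le\frac{2h^{k+1}}{\ell!}\max|\nabla^kF|\lesssim\frac{e^{2\ell}(4\sqrt{\ell+1})^{\ell+1}}{\ell!}\lesssim1,$$

where we used $h\le w$. Since $\Pi F-F=\Pi G-G$ and $\|\Pi G\|_*\preceq\sqrt h\,\|G\|_2\lesssim\|G\|_*$, this proves (10).

**Step 4: learning the posterior mean.** Let $\tilde f=\mathcal R_F$. By (8), $\tilde f(x)$ is the mean of $\lambda_i$ under weights proportional to $P_i(x)/(1-\lambda_i/N)$, $i\in A$. In particular, $\tilde f(x)\in T$.

On $T$, the function $1/(1-\lambda/N)$ is at least $1$ and is $(16/N)$-Lipschitz. Its posterior covariance with $\lambda$ is thus at most $16V/N$, so $|\tilde f-f|\le16V/N$. By (9) and $r\le N^2$,

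$$n\max_I(\tilde f-f)^2\lesssim nv^2/N^2\le v\le B^2 . \tag{11}$$

Put $\mathcal E=\hat F-F$. Direct subtraction in (2) gives

$$\mathcal R_{\hat F}(x)-\tilde f(x)=\frac{(N-\tilde f)(x+1)\nabla\mathcal E(x)+\big(N(x+1-\tilde f)-\tilde f\big)\mathcal E(x)}{(x+1)\hat F(x+1)+(N-x)\hat F(x)} .$$

The numerator has absolute value at most $N(w^2Z/h^2+2BZ/h)\preceq NwZ/h$. The denominator is at least $NF(x)/4-2NZ/h$. By (9), this is $\gtrsim Nn/h$ if $Z/n$ is below a small absolute constant. Clipping can only decrease the distance to $\tilde f$, and it always makes that distance at most $B$. Therefore

$$\max_I|\hat f-\tilde f|\preceq w\min(1,Z/n).$$

Let $M=|\{i\in A:X_i\in I\}|$. Lemma 1 gives $E(M-2n)_+\le\mathrm{Var}(M)/(4n)\le1/2$. By (10),

$$E\big[M\min(1,Z^2/n^2)\big]\le\tfrac12+2\min(n,\,EZ^2/n)\preceq1 .$$

Because $f$ is nondecreasing, the running maximum in Algorithm 1 satisfies $|\hat\lambda_i-f(X_i)|\le\max_I|\hat f-f|$. From here on, norms and inner products are sums over $\{i\in A:X_i\in I\}$. Combining the last two displays with (11),

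$$E\|\hat\lambda-f\|^2\preceq w^2 . \tag{12}$$

**Step 5: comparison in hindsight.** Put $\xi_i(x)=\lambda_i-f(x)$. These functions satisfy the hypotheses of Lemma 2 on every subinterval of $I$, and $E\|\xi\|^2=r$. Define

$$\Psi=\sup_{g\text{ nondecreasing}}\big(2|\langle\xi,g-f\rangle|-\|g-f\|^2\big)\ge0 .$$

For an integer $j\ge1$, divide the range of $f$ into $j$ equal parts and round $f$ accordingly. The result $\bar f$ is constant on each of at most $j$ subintervals. By (9), $E\|f-\bar f\|^2\lesssim r/j^2$. Using $\|g-f\|^2\ge\frac12\|g-\bar f\|^2-\|f-\bar f\|^2$, we get

$$\Psi\le2|\langle\xi,f-\bar f\rangle|+\|f-\bar f\|^2+\sup_g\Big(2|\langle\xi,g-\bar f\rangle|-\tfrac12\|g-\bar f\|^2\Big).$$

The first inner product is centered, and by Lemma 1 its variance is at most $2B^2E\|f-\bar f\|^2$. On each subinterval, $g-\bar f$ is nondecreasing, so Lemma 2 applies there. Since $\log(3+n)\lesssim\ell$,

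$$E\Psi\le Cr/j^2+C\ell^Cjw^2 . \tag{13}$$

Let $H_I$ be the minimum of $\|g-\lambda\|^2$ over nondecreasing $g$. Expand

$$\|g-\lambda\|^2=\|\xi\|^2-2\langle\xi,g-f\rangle+\|g-f\|^2 .$$

As $\hat\lambda$ is a nondecreasing function of the counts in $I$,

$$H_I\ge\|\xi\|^2-\Psi,\qquad\|\hat\lambda-\lambda\|^2\le\|\xi\|^2+\Psi+2\|\hat\lambda-f\|^2 .$$

The first inequality and (13), with $j$ a large constant, give $r\le2EH_I+C\ell^Cw^2$. The two inequalities together give

$$(\|\hat\lambda-\lambda\|^2-H_I)_+\le2\Psi+2\|\hat\lambda-f\|^2 .$$

Apply (12), and (13) with $j=\lceil C\eta^{-1/2}\rceil$. The expectation of the left side is at most $\eta EH_I+C\ell^C\eta^{-1/2}w^2$.

Finally, sum over the at most $4\ell$ bins, use $\sum_IH_I\le H_w$, and add the contributions set aside in Step 1. ∎

We can now put the levels together.

**Proof of Theorem 1.** Suppose first that $N\ge C_0\log^2(3K)$. Projection on $\Delta$ does not increase the distance to $\theta$, and $a^2\mathrm{OPT}\ge\sum_wH_w$. Hence

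$$a^2\big(\|\hat\theta^{\mathtt{Mono}}-\theta\|^2-\mathrm{OPT}\big)_+\le\sum_w(L_w-H_w)_+ . \tag{14}$$

The function $\psi$ is increasing, and $\psi(m)/m\lesssim\psi(m')/m'$ for $0<m'\le m$. So $\psi(\sum_jz_j)\lesssim\sum_j\psi(z_j)$ for nonnegative $z_j$. Since $m_w\le\sum_jn_je^{1-|j-w|}$ and $w\le j(1+|j-w|)$,

$$\sum_ww^2\psi(m_w)\lesssim\sum_{j:n_j>0}\sum_ww^2\psi(n_je^{1-|j-w|})\lesssim\sum_{j:n_j>0}j^2\log^{c_0+3}(3n_j).$$

Lemma 4 now gives the theorem with $c=c_0+4$.

If $N<C_0\log^2(3K)$, at most $\sqrt N+1$ levels are occupied. One of them has $\log(3n_w)\gtrsim\log(3K)$, while $a^2\lesssim\log^4(3K)$. Thus $\Lambda(\theta)\gtrsim1$, and the theorem holds because the squared error is at most $2$. ∎

## B The optimal excess error

Put $R=1/\sigma$. The hypothesis of Theorem 2 gives $N\ge a\ge R\ge C_0\log^2(3K)$.

**Proof of Theorem 2(a).** Let $e_w=E(L_w-H_w)_+$. Optimizing $\eta$ in Lemma 4 separately for each level gives

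$$e_w\lesssim(w^2\psi(m_w))^{2/3}(EH_w)^{1/3}+w^2\psi(m_w)\lesssim w^2\min(m_w,m_w^{2/5}). \tag{15}$$

In particular, $\sum_we_w\lesssim\sum_i(1+\lambda_i)=K(1+b)+a$. By (14), it remains to prove that $\sum_we_w\lesssim(1+b)\sqrt R+a$. Put $t_w=|w-\sqrt b|$ and $t_0=2\log(3K)$.

*Levels with $t_w\le t_0$.* With $d_i=|\sqrt{\lambda_i}-w|$, we have

$$\lambda_i-b\le(d_i+t_0)(2\sqrt b+d_i+t_0).$$

By (5), $(\lambda_i-b)\Pr(X_i\in W_w)\lesssim t_0^2\sqrt{1+b}$. The constant rule $g=b$ therefore gives

$$EH_w\lesssim t_0^2\,a\sqrt{1+b}=t_0^2(1+b)R .$$

There are $O(t_0)$ such levels, each with $w^2\lesssim t_0^2(1+b)$ and $m_w\le K$. By the first inequality in (15), they contribute at most $Ct_0^C(1+b)R^{1/3}$. This is $O((1+b)\sqrt R)$ by the hypothesis on $R$.

*Levels with $t_w>t_0$.* Sums over $w$ are now restricted to these levels. We claim that

$$\sum_wt_w(\sqrt b+t_w)\,m_w\lesssim a .$$

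Put $s_i=\sqrt{\lambda_i}-\sqrt b$. A category with $s_i\ge1$ contributes $O(s_i(\sqrt b+s_i))=O(\lambda_i-b)$, and these terms sum to $O(a)$. The other categories together contribute $O(Ke^{-t_0/2}\sqrt{1+b})=O(a)$. This proves the claim.

It follows that $\sum t_w^2m_w\lesssim a$ and $\sum t_wm_w\lesssim R$. Hence $\sum_{t_w>\sqrt R}m_w\lesssim\sqrt R$. Hölder's inequality gives

$$\sum_{t_w\le\sqrt R}m_w^{2/5}\le\Big(\sum t_wm_w\Big)^{2/5}\Big(\sum_{t_w\le\sqrt R}t_w^{-2/3}\Big)^{3/5}\lesssim R^{2/5}R^{1/10}=\sqrt R .$$

Using $w^2\le2b+2t_w^2$ in (15), these levels contribute $O(b\sqrt R+a)$. ∎

**Proof of Theorem 2(b).** Let $D$ be a large absolute constant. The constant in the hypothesis is chosen after $D$. Suppose that an integer $1\le k\le\min(K/2,\sqrt R)$ satisfies

$$8Dk^2\sqrt v\le a,\qquad\text{where }v=b+a/k. \tag{16}$$

This implies $v\ge a/k\ge1$. For $z\in\{0,1\}^k$, define

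$$\theta^z_{2j-1},\ \theta^z_{2j}=\frac1{2k}\pm(jD+z_j)\frac{\sqrt v}{a}\qquad(1\le j\le k),$$

with all other entries zero. By (16), the nonzero entries lie in $[\frac1{4k},\frac3{4k}]$, so their means satisfy $v/4\le\lambda_i\le v$. Distinct means differ by at least $(D-1)\sqrt v$.

*Every estimator errs.* Flipping one bit of $z$ changes two means by $\sqrt v$ each. The Kullback–Leibler divergence between the two laws of the reports is at most $\sum_i(\lambda_i-\lambda_i')^2/\lambda_i'\le8$. By the Bretagnolle–Huber inequality, their total variation distance is at most $1-e^{-8}/2$. Assouad's lemma then shows that every estimator has MSE at least $c_1kv/a^2$ at some $\theta^z$, where $c_1>0$ does not depend on $D$.

*A symmetric rule does better.* Given $z$, round each count to the nearest of the true means, subtract $b$ and divide by $a$. This rule is symmetric. Before rescaling, its error on category $i$ is at most $2|X_i-\lambda_i|$.

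For a nonzero category, the error vanishes unless $|X_i-\lambda_i|\ge(D-1)\sqrt v/2$. As $E(X_i-\lambda_i)^4\le4v^2$, these categories contribute $O(kv/D^2)$ to the expected squared error.

A zero category is misrounded only if $X_i-b\ge a/(8k)\ge\sqrt{R(1+b)}/8$. With $t=\sqrt{X_i}-\sqrt b\ge0$, we have $X_i-b\le\sqrt{1+b}\,(1+t)^2$. By (3), these categories contribute $O(K(1+b)e^{-\sqrt R/C})$. This is at most $v/D^2$ by the hypothesis on $R$.

So $\mathrm{SYM}(\theta^z)\le c_1kv/(2a^2)$ for every $z$ when $D$ is large. The excess is therefore $\gtrsim(kb+a)/a^2$ at some $\theta^z$.

*Choice of $k$.* Put $k_0=\min(K,\sqrt R)$ and $\kappa=(16D)^{-2/3}$. Since $k_0\le a$, we have $a^2\rho\asymp k_0b+a$.

If $k_0b\le a$ or $\kappa k_0<1$, take $k=1$. Then (16) holds because $\sqrt v/a\le\sigma+\sqrt\sigma$. Otherwise take $k=\lfloor\kappa k_0\rfloor$. Then (16) holds because

$$k^2\sqrt v\le k^2\sqrt b+k^{3/2}\sqrt{k_0b}\le2\kappa^{3/2}R\sqrt b\le a/(8D).$$

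In both cases $kb+a\gtrsim k_0b+a$. ∎

## C Proofs of the comparisons

In the first two proofs, constants may depend on the fixed parameters. In both, $b\to\infty$, $a=(e^\epsilon-1)b$ and $\lambda_i\asymp b$. A difference $X_i-X_j$ is a sum of independent bounded variables with total variance of order $b$. By the Berry–Esseen theorem it is asymptotically normal, uniformly in $i\ne j$.

**Proof of Corollary 1.** Let $k$ be the number of categories with $\theta_i\ge\sigma$. Then $\theta_i\asymp\sigma(k/i)^s$, so $\sqrt{\lambda_i}-\sqrt b\lesssim(k/i)^s$. Splitting the categories at $i=k^{s/(s+1)}$ shows that $O(k^{s/(s+1)})$ levels are occupied. Thus

$$\Lambda(\theta)\lesssim\sigma^2k^{s/(s+1)}\log^cK=o(k\sigma^2).$$

For $k<i\le2k$, we have $\theta_i-\theta_{i+k}\asymp\sigma$. The event $X_i\le X_{i+k}$ therefore has probability bounded below. On this event, every nondecreasing rule has squared error at least $(\theta_i-\theta_{i+k})^2/2$ on the pair. The pairs are disjoint, so $E\,\mathrm{OPT}\gtrsim k\sigma^2$.

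Apply Theorem 1 with $\eta\to0$ slowly enough. The claim follows from $E\,\mathrm{OPT}\le\mathrm{SYM}(\theta)\le\mathrm{MSE}_\theta(\hat\theta^{\mathtt{Mono}})$. ∎

**Proof of Theorem 3.** Let $\theta$ be uniform on $k=\lfloor1/(\sigma\log K)\rfloor$ categories. Here $k\to\infty$ and $k=o(K)$. On the support, $\sqrt{\lambda_i}-\sqrt b\sim\frac12\log K$ and $\lambda_i\sim b$.

By (3), all counts on the support exceed all other counts, except with probability $e^{-\Omega(\log^2K)}$. When they do, $\mathrm{OPT}=0$, and $\mathrm{OPT}\le1$ always. Only two levels are occupied, so Theorem 1 with $\eta=1$ gives the bound for `Mono`.

Let $z$ be the output of `Inv`, and take $i\ne j$ in the support. For large $K$, with probability at least $1/3$, both $z_i$ and $z_j$ lie in $(0,2/k]$ and they differ by at least $\sigma$. Say $z_j<z_i$, and put $r=z_j/z_i\le1-\sigma k/2$.

Every threshold $\tau\ge b$ gives $\theta^\tau_j\le r\theta^\tau_i$. The squared distance from $(1/k,1/k)$ to this half-plane is

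$$\frac{(1-r)^2}{k^2(1+r^2)}\ge\frac{\sigma^2}{8}.$$

Summing over disjoint pairs, each estimator in (1) has MSE at least $\lfloor k/2\rfloor\sigma^2/24\ge\sigma/(50\log K)$ for large $K$. ∎

**Proof of Theorem 4(a).** On the support of $v$, the vector $v-u$ is an affine function of $X$ with slope $1/S(\tau_M)-1/S(\tau_N)\ge0$. The vector $y-v$ vanishes outside this support and sums to zero. The ratio $y_i/v_i$ is nondecreasing in $X_i$, so $\langle X,y-v\rangle\ge0$. Hence $\langle v-u,y-v\rangle\ge0$. Finally,

$$\|u-\theta\|^2+\|y-\theta\|^2-\|v-\theta\|^2=\|u+y-v-\theta\|^2+2\langle v-u,y-v\rangle\ge0.\qquad∎$$

**Proof of Theorem 4(b).** Fix a small $\mu>0$ and let $Y\sim\mathrm{Poisson}(\mu)$. Put

$$s(\tau)=E(Y-\tau)_+,\qquad s_2(\tau)=E(Y-\tau)_+^2,\qquad\alpha=\frac4{5\mu^3},$$

and define $\beta$ by $\beta/(1-\beta)=s(1)$. Let $K\to\infty$ with $N=\lfloor\mu K\rfloor$, and choose $\epsilon$ so that $p-q=\beta$. Take $\theta_1=\sqrt{\alpha/K}$, with the other entries equal.

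For $i\ge2$, the count $X_i$ converges to $Y$ in law and in all moments. Also $X_1/\sqrt K\to\beta\mu\sqrt\alpha$ in $L^2$.

Changing one report changes $S(\tau)$ by at most $1$, and $S$ is linear between integers. By McDiarmid's inequality, $S/K=s+o(1)$ uniformly on $[0,3]$, outside an event of probability $o(1/K)$. That event contributes $o(1/K)$ to each MSE. Outside it, (1) gives

$$\tau_N\to(1-\beta)\mu,\qquad\tau_M\to1,\qquad\tau_P\to\tau_*,\quad\text{where }s(\tau_*)=\beta\mu .$$

Here $\tau_*\in(1,2)$ for small $\mu$, by the expansions below.

Replacing each threshold and its normalizer $S/K$ by their limits changes $K$ times the squared error by $o(1)(1+K^{-1}\sum_iX_i^2)$. This has expectation $o(1)$. So the estimator with limiting threshold $\tau$ satisfies

$$K\cdot\mathrm{MSE}\ \longrightarrow\ \frac{s_2(\tau)}{s(\tau)^2}-1+\alpha\Big(1-\frac{\beta\mu}{s(\tau)}\Big)^2 . \tag{17}$$

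As $\mu\to0$, the Poisson probabilities give the following.

- At $\tau=(1-\beta)\mu$, both $s$ and $s_2$ equal $\mu+O(\mu^2)$.
- Each of $s(1)$, $s_2(1)$ and $\beta$ equals $\mu^2/2+O(\mu^3)$.
- We have $s(2)=\mu^3/6+O(\mu^4)<\beta\mu<s(1)$. On $[1,2]$, $s(\tau)=s(2)+(2-\tau)\Pr(Y\ge2)$. Hence $\tau_*=2-O(\mu)$ and $s_2(\tau_*)=\mu^3/6+O(\mu^4)$.

Substituting in (17), the three limits are

$$\mathtt{InvN}:\ \frac4{5\mu^3}+O(\mu^{-1}),\qquad\text{MLE}:\ \frac4{5\mu^3}+\frac2{5\mu^2}+O(\mu^{-1}),\qquad\mathtt{InvP}:\ \frac2{3\mu^3}+O(\mu^{-2}).$$

For a sufficiently small fixed $\mu$ and all large $K$, the MLE has strictly the largest MSE. ∎
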